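\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Real}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\calR}{\mathcal R}
\newcommand{\bareps}{\bar\epsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\hA}{\widehat A}
\newcommand{\hP}{\widehat P}
\newcommand{\hf}{\widehat f}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[A short proof for learning multi-ridge functions]{A short proof of the uniform guarantee for learning multi-ridge functions from point queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
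We revisit the theorem of Tyagi and Cevher that a function $f(x)=g(Ax)$, with $A\in\Real^{k\times d}$, can be uniformly approximated from random finite differences by means of the matrix Dantzig selector. We give a short, self-contained proof for the same estimator and the same range of step sizes, with explicit constants and a smaller bound on the failure probability. The measurements enter through one number, the norm of a random four-linear form. The recovery bound follows from pairing the error with a single test matrix, without decomposing the error. No theorem on restricted isometries, low-rank recovery, singular subspace perturbation or matrix concentration is assumed.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Approximating a general smooth function of $d$ variables takes a number of samples exponential in $d$. One way around this obstacle is to assume that the function sees its argument only through a few unknown linear forms. This leads to the \emph{multi-ridge} model
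\begin{equation}\label{eq:model}
f(x)=g(Ax),\qquad A\in\Real^{k\times d},\quad k\ll d.
\end{equation}
All gradients of such a function lie in the row space of $A$. A matrix of sampled gradients therefore has rank at most $k$, and finite differences give approximate linear measurements of it. Tyagi and Cevher \cite{TC} built a learning scheme on this observation. Its uniform error guarantee, their main approximation theorem \cite[Theorem 2]{TC}, is the subject of this paper.

\medskip
\paragraph{\bf Previous work.} Cohen et al.\ \cite{CDDKP} studied the case $k=1$, and Fornasier, Schnass and Vyb\'iral \cite{FSV} treated matrices $A$ with compressible rows. Compressibility was removed in \cite{TC}, whose proof has a recovery half and a perturbation half.

The recovery half rests on two theorems of Cand\`es and Plan \cite[Theorems 2.3 and 2.4]{CP}, which build on \cite{RFP}. The first derives the restricted isometry property (RIP), here at rank $4k$, from a concentration inequality and a covering of the low-rank matrices. The second bounds the error of the Dantzig selector by slicing that error into low-rank blocks whose images are nearly orthogonal. Later analyses reduce matrix recovery to vector recovery through a singular value inequality \cite{OMFH}, or replace the blocks by convex combinations \cite{CZ}; see \cite{Zh} for a recent account. These arguments still take the RIP as input and still decompose the error into many pieces.

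The perturbation half combines best rank-$k$ approximation, Weyl's inequality, Wedin's theorem and the matrix Chernoff bound \cite{Tr}. The last three also appear in \cite{FSV} and in the later work \cite{FVD}. Luo, Han and Zhang \cite[Theorems 2 and 5]{LHZ} showed that, for a matrix of exactly low rank, a simple projection bound can take the place of Wedin's theorem.

\medskip
\paragraph{\bf Our contributions.} We prove \cite[Theorem 2]{TC} from basic linear algebra, calculus and Markov's inequality. The argument is shorter for three reasons.

First, we never decompose the recovery error. We pair it with one test matrix $M$ of rank at most $k$, and cut the matrix $(I-\Phi^*\Phi)M$ once, after its $k$-th singular value. Here $\Phi$ is the measurement map. The result is a linear inequality for the error, which replaces the recovery theorem of \cite{CP}.

Second, this inequality involves $\Phi$ only through the norm of a four-linear form. The volume bound for unit balls controls that norm directly, with no passage to higher rank and no polarization. We need a smaller distortion than the sharp recovery theorems do, but we obtain it within the failure probability allowed in \cite{TC}.

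Third, we work in the operator norm and do not estimate $A$ at all. Every gradient of $f$ is a combination of the sampled gradients with small coefficients, so the mean value theorem takes us straight from the matrix error to the function error.

Several devices along the way are known. Closing a recovery argument in the norm of the $k$ leading singular values is standard \cite{JN,Zh}, as is the bilinear use of $I-\Phi^*\Phi$ \cite[Chapter 6]{FR}. Our single cut is the dual form of the usual block estimate. Inequality \eqref{eq:cone} is a version of the cone condition of \cite{RFP}, proved with the subgradients of \cite{Wa}. Nets on factors occur in \cite{CP}, and nets for multilinear forms in \cite{TS}. Inequality \eqref{eq:proj} is the operator norm case of \cite[Theorem 2]{LHZ}. Lemma \ref{lem:grad} is the estimate used in \cite{FSV,TC}; we include its proof, by the method of Ahlswede and Winter \cite{AW}, so that nothing is left to a citation.

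\medskip
\paragraph{\bf Notation.} We write $\abs{x}$ for the Euclidean norm and $B_{\Real^d}(t)$ for the ball of radius $t$. The operator, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The matrix inner product is $\ip{Y}{Z}=\Tr(Y^TZ)$, and it satisfies $\ip{Y}{Z}\le\norm{Y}\norm{Z}_*$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. Our $m$ and $n$ are the $m_\Phi$ and $m_{\mathcal X}$ of \cite{TC}.

\section{Setup and Assumptions}\label{sec:setup}

\paragraph{\bf Problem statement.} We may query exact values of a function $f:B_{\Real^d}(1+\bareps)\to\Real$ of the form \eqref{eq:model}, and we wish to approximate it uniformly on its domain. The scheme has two integer parameters $m,n\ge1$ and a step size $\epsilon>0$. As in \cite[Remark 1]{TC}, the margin $\bareps=\epsilon\sqrt{d/m}$ is the one required by the queries.

\medskip
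\paragraph{\bf Assumptions.} Our hypotheses are those of \cite{TC}. The rows of $A$ are orthonormal. The function $g$ is $\mathcal C^2$ on $B_{\Real^k}(1+\bareps)$, and its partial derivatives of order at most two are bounded by $C_2$. In particular,
\begin{equation}\label{eq:smooth}
\abs{\nabla g}\le\sqrt k\,C_2,\qquad \norm{\nabla^2g}\le kC_2 .
\end{equation}
Finally, for $\xi$ uniform on $\mathbb S^{d-1}$, the matrix $H^f=\E\,\nabla f(\xi)\nabla f(\xi)^T$ satisfies $\sigma_k(H^f)\ge\alpha>0$. Since $\nabla f(x)=A^T\nabla g(Ax)$, this says that
\begin{equation}\label{eq:alpha}
\E\,\nabla g(A\xi)\nabla g(A\xi)^T\succeq\alpha I_k .
\end{equation}
Any diagonal entry of \eqref{eq:alpha} shows that $\alpha\le C_2^2$.

\section{The Low-Rank Learning Scheme}\label{sec:scheme}

This section recalls the scheme of \cite{TC}.

\subsection{Sampling and observation model}
Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\mathbb S^{d-1}$. Draw $\Phi_1,\dots,\Phi_m\in\Real^{d\times n}$ with independent entries, each equal to $\pm1/\sqrt m$ with probability $1/2$. Let $\phi_{ij}$ be the $j$-th column of $\Phi_i$, and let $\Phi Z=(\ip{\Phi_i}{Z})_{i=1}^m$. The observations are
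\[
y_i=\sum_{j=1}^n\frac{f(\xi_j+\epsilon\phi_{ij})-f(\xi_j)}{\epsilon},\qquad i=1,\dots,m.
\]
Let $G\in\Real^{k\times n}$ have columns $\nabla g(A\xi_j)$. Then $X=A^TG$ has columns $\nabla f(\xi_j)$ and rank at most $k$. By Taylor's formula, \eqref{eq:smooth} and $\abs{\phi_{ij}}^2=d/m$, each difference quotient is within $C_2k\epsilon d/(2m)$ of $\ip{\phi_{ij}}{\nabla f(\xi_j)}$. Hence
\begin{equation}\label{eq:taylor}
\abs{y-\Phi X}\le\frac{C_2k\epsilon dn}{2\sqrt m}.
\end{equation}

\subsection{The estimator}
Fix $0<\kappa<\sqrt2-1$. The matrix Dantzig selector $\hX$ is any solution of
\begin{equation}\label{eq:DS}
\min\norm{Z}_*\quad\text{subject to}\quad\norm{\Phi^*(y-\Phi Z)}\le\lambda:=\frac{C_2k^2\epsilon dn}{2\sqrt m}\sqrt{1+\kappa}.
\end{equation}
Let the rows of $\hA$ be $k$ leading left singular vectors of $\hX$. The estimator is $\hf(x)=\widehat g(\hA x)$, where $\widehat g(w)=f(\hA^Tw)$. Equivalently,
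\[
\hf(x)=f(\hP x),\qquad \hP=\hA^T\hA .
\]

\section{Analysis of the Learning Scheme}

We state three lemmas and then the theorem. Their proofs are in Appendices \ref{ap:theta}--\ref{ap:main}.

\subsection{Recovery of the gradient matrix}
Define
\[
\calR=\{M\in\Real^{d\times n}:\rank M\le k,\ \norm{M}_F\le1\},\qquad \Delta=I-\Phi^*\Phi,
\]
\[
\theta=\max_{M,M'\in\calR}\ip{M'}{\Delta M}.
\]
Since $\calR=-\calR$, taking absolute values does not change this maximum. The first lemma says that $\theta$ is small. The second, which is deterministic, says that this suffices for recovery.

\begin{lemma}\label{lem:theta}
With probability at least $1-7^{4k(d+n)}e^{-m\kappa^2/128}$ we have $\theta\le3\kappa/10<1/8$.
\end{lemma}

\begin{lemma}\label{lem:rec}
Suppose that $\theta\le1/8$. If $\rank X\le k$ and $\norm{X+D}_*\le\norm{X}_*$, then
\[
\norm{D}\le2\sqrt k\,\norm{\Phi^*\Phi D}.
\]
\end{lemma}

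\subsection{Conditioning of the sampled gradients}
The centers $\xi_j$ enter only through the following estimate. It lets us express any gradient of $f$ in terms of the columns of $X$.

\begin{lemma}\label{lem:grad}
Let $0<\rho<1$. With probability at least $1-k\exp\bigl(-\frac{n\alpha\rho^2}{2kC_2^2}\bigr)$ we have $GG^T\succeq(1-\rho)n\alpha I_k$.
\end{lemma}

\subsection{Approximation of $f$}

\begin{theorem}[Main approximation theorem]\label{thm:main}
Let $0<\rho<1$ and $0<\kappa<\sqrt2-1$. In the setting of Sections \ref{sec:setup} and \ref{sec:scheme}, with probability at least
\begin{equation}\label{eq:prob}
1-k\exp\Bigl(-\frac{n\alpha\rho^2}{2kC_2^2}\Bigr)-\exp\Bigl(-\frac{m\kappa^2}{128}+4k(d+n)\log7\Bigr),
\end{equation}
every $x\in B_{\Real^d}(1+\bareps)$ satisfies
\begin{equation}\label{eq:pointwise}
|f(x)-\hf(x)|\le4C_2^2k^3d\,\epsilon\left(\frac{(1+\kappa)n}{(1-\rho)m\alpha}\right)^{1/2}\abs{x}.
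\end{equation}
On the same event, $\Vert f-\hf\Vert_\infty\le\delta$ whenever $\delta>0$, $C_0\ge4$, $m<nd$ and
\begin{equation}\label{eq:eps}
\epsilon<\frac{\delta}{C_2k^{5/2}d\,(\delta+2C_2\sqrt{2k})}\left(\frac{(1-\rho)m\alpha}{(1+\kappa)C_0n}\right)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 2]{TC}. Condition \eqref{eq:eps} is the one stated there, so only the probability and the constant $C_0$ need to be compared.

(i) In \cite{TC} the last term of \eqref{eq:prob} is $2\exp(-mq(\kappa)+4k(d+n+1)u(\kappa))$. This is larger than ours, because
\[
q(\kappa)=\frac1{144}\Bigl(\kappa^2-\frac{\kappa^3}9\Bigr)<\frac{\kappa^2}{128},\qquad u(\kappa)=\log\frac{36\sqrt2}{\kappa}>\log7 .
\]

(ii) In \cite{TC}, $C_0$ is the unspecified constant in the bound $\Vert\hX-X\Vert_F^2\le C_0k\lambda^2$ of \cite{CP}, and it depends only on the isometry constant $t$ of $\Phi$. Every such constant is at least $4$. To see this, take a map with $\Phi^*\Phi=(1-t)I$, a rank-$k$ matrix $X$ whose nonzero singular values all equal $2\lambda/(1-t)$, and $y=\Phi X/2$. Both $X$ and $0$ are feasible, so $\hX=0$ and $\Vert\hX-X\Vert_F^2\ge4k\lambda^2$.
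\end{remark}

\begin{remark}
The value of $\lambda$ in \eqref{eq:DS} is the one used in \cite[Corollary 1]{TC}. Our proof applies equally to any smaller value for which $X$ is feasible. By \eqref{eq:feas}, one such value is $\lambda/k$, and it improves \eqref{eq:pointwise} by a factor of $k$.
\end{remark}

\section{Conclusions}
The guarantee of Tyagi and Cevher follows from two events: the form $\ip{M'}{\Delta M}$ is small on matrices of rank at most $k$, and the sampled gradients are well conditioned. On these events, one test matrix and the mean value theorem give the uniform bound. The argument uses only that $\hX$ is feasible and that $\Vert\hX\Vert_*\le\norm{X}_*$, so it covers any solver with these two properties. The dependence of $\alpha$ on $d$ for particular function classes is a separate question, studied in \cite{FSV,TC}.

\appendix

\section{Proof of Lemma \ref{lem:theta}}\label{ap:theta}
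\begin{proof}
Fix $M,M'\in\calR$, and put $a=\sqrt m\ip{\Phi_1}{M}$ and $b=\sqrt m\ip{\Phi_1}{M'}$. Since $\E ab=\ip{M'}{M}$, the quantity $m\ip{M'}{\Delta M}$ is a sum of $m$ independent copies of $\E ab-ab$.

Both $a$ and $b$ are weighted sums of independent signs with variance at most one. Replacing the signs by standard Gaussians does not decrease any term in the expansion of an even moment. By Cauchy--Schwarz, therefore, $\E\abs{ab}^p\le(2p-1)!!\le\frac32\,2^{p-2}p!$ for $p\ge2$. For $0<s\le1/8$ the exponential series gives
\[
\E e^{-sab}\le1-s\,\E ab+\frac{3s^2}{2(1-2s)}\le e^{-s\,\E ab+2s^2}.
\]
Markov's inequality with $s=\kappa/16$ now yields
\begin{equation}\label{eq:tail}
\Prob\bigl(\ip{M'}{\Delta M}>\kappa/4\bigr)\le e^{m(2s^2-s\kappa/4)}=e^{-m\kappa^2/128}.
\end{equation}

The elements of $\calR$ are exactly the products $UV$ with $U\in\Real^{d\times k}$, $\norm{U}\le1$ and $V\in\Real^{k\times n}$, $\norm{V}_F\le1$. Thus $\theta$ is the norm of the four-linear form
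\[
T(U,V,U',V')=\ip{U'V'}{\Delta(UV)}
\]
on four normed spaces of total dimension $2k(d+n)$. The unit ball of an $N$-dimensional normed space contains a $\frac1{24}$-net with at most $49^N$ points: take a maximal $\frac1{24}$-separated set and compare volumes. Fix such a net in each of the four balls.

By \eqref{eq:tail}, outside an event of probability at most $49^{2k(d+n)}e^{-m\kappa^2/128}$ we have $T\le\kappa/4$ on the product of the nets. Take a maximizer of $T$ and move its four arguments to nearest net points, one at a time. Each move changes $T$ by at most $\theta/24$. Hence $\theta\le\kappa/4+\theta/6$, that is, $\theta\le3\kappa/10$. Finally, $3(\sqrt2-1)/10<1/8$.
\end{proof}

\section{Proof of Lemma \ref{lem:rec}}\label{ap:rec}
\begin{proof}
Let $M\in\calR$ maximize $\ip{M}{D}$, and call the maximum $h$. Since $\calR$ contains the unit rank-one matrices, $\norm{D}\le h$. We first check that
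\begin{equation}\label{eq:cone}
\ip{S}{D}\le3\sqrt k\,h\norm{S}\qquad\text{for every }S\in\Real^{d\times n}.
\end{equation}
We may assume $\norm{S}=1$. Take a compact SVD $X=U\Sigma V^T$, put $P=UU^T$ and $Q=VV^T$, and let
\[
Y=UV^T+(I-P)S(I-Q).
\]
The two summands have orthogonal row spaces and orthogonal column spaces, so $\norm{Y}\le1$. Also $\ip{Y}{X}=\norm{X}_*$, whence $\ip{Y}{D}\le\norm{X+D}_*-\norm{X}_*\le0$. The difference $S-Y=PS+(I-P)SQ-UV^T$ consists of three matrices of rank at most $k$ and operator norm at most one. Each of them lies in $\sqrt k\,\calR$, and \eqref{eq:cone} follows.

Now write $\Delta M=W+S$, where $W$ consists of the $k$ leading terms of an SVD of $\Delta M$. Then $\norm{W}_F^2=\ip{W}{\Delta M}\le\theta\norm{W}_F$. Hence $W\in\theta\calR$ and $\norm{S}\le\norm{W}_F/\sqrt k\le\theta/\sqrt k$. Pair the identity $M=\Phi^*\Phi M+W+S$ with $D$. Using $\norm{M}_*\le\sqrt k$ and \eqref{eq:cone}, we get
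\[
h=\ip{M}{\Phi^*\Phi D}+\ip{W}{D}+\ip{S}{D}\le\sqrt k\,\norm{\Phi^*\Phi D}+\theta h+3\theta h .
\]
Since $4\theta\le1/2$, this gives $h\le2\sqrt k\,\norm{\Phi^*\Phi D}$.
\end{proof}

\section{Proof of Lemma \ref{lem:grad}}\label{ap:grad}
\begin{proof}
For a symmetric matrix $K$ and a vector $v$ with $\abs{v}\le1$, we claim that
\begin{equation}\label{eq:GT}
\Tr e^{K-\rho vv^T}\le\Tr e^K-(\rho-\rho^2/2)\,v^Te^Kv .
\end{equation}
This follows from the Golden--Thompson inequality, but it also has a direct proof. Put $K_t=K-tvv^T$ and $\psi(t)=v^Te^{K_t}v$. The derivative of the matrix exponential is $\frac{d}{dt}e^{K_t}=-\int_0^1e^{sK_t}vv^Te^{(1-s)K_t}\,ds$. Hence $\frac{d}{dt}\Tr e^{K_t}=-\psi(t)$ and
\[
\psi'(t)=-\int_0^1(v^Te^{sK_t}v)(v^Te^{(1-s)K_t}v)\,ds\ge-\psi(t),
\]
because H\"older's inequality in an eigenbasis of $K_t$ gives $v^Te^{sK_t}v\le\psi(t)^s$ for $0<s<1$. Thus $\psi(t)\ge e^{-t}\psi(0)\ge(1-t)\psi(0)$ for $t\ge0$. Integrating over $[0,\rho]$ proves \eqref{eq:GT}.

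Let $v_j=\nabla g(A\xi_j)/(\sqrt k\,C_2)$, $\mu=\alpha/(kC_2^2)$ and $L_j=\sum_{i\le j}v_iv_i^T$. By \eqref{eq:smooth} and \eqref{eq:alpha}, $\abs{v_j}\le1$ and $\E v_jv_j^T\succeq\mu I_k$. Apply \eqref{eq:GT} with $K=-\rho L_{j-1}$, which is independent of $v_j$, to get
\[
\E\Tr e^{-\rho L_j}\le\bigl(1-\mu(\rho-\rho^2/2)\bigr)\,\E\Tr e^{-\rho L_{j-1}}.
\]
Therefore $\E\Tr e^{-\rho L_n}\le ke^{-n\mu(\rho-\rho^2/2)}$. If $L_n$ has an eigenvalue below $(1-\rho)n\mu$, then $\Tr e^{-\rho L_n}\ge e^{-n\mu(\rho-\rho^2)}$. By Markov's inequality this has probability at most $ke^{-n\mu\rho^2/2}$. Since $GG^T=kC_2^2L_n$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
\begin{proof}
We work on the intersection of the events in Lemmas \ref{lem:theta} and \ref{lem:grad}, which has probability at least \eqref{eq:prob}.

A unit rank-one matrix $M$ satisfies $\abs{\Phi M}^2=1-\ip{M}{\Delta M}\le1+\kappa$. Maximizing over such $M$ and using \eqref{eq:taylor}, we find
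\begin{equation}\label{eq:feas}
\norm{\Phi^*(y-\Phi X)}=\max_M\ip{\Phi M}{y-\Phi X}\le\lambda/k .
\end{equation}
So $X$ is feasible in \eqref{eq:DS}. The error $D=\hX-X$ then satisfies $\norm{X+D}_*\le\norm{X}_*$ and $\norm{\Phi^*\Phi D}\le2\lambda$. Lemma \ref{lem:rec} gives $\norm{D}\le4\sqrt k\,\lambda$.

Next, $\Vert(I-\hP)\hX\Vert=\sigma_{k+1}(\hX)\le\norm{D}$. Indeed, if $\sigma_{k+1}(\hX)>0$, then the span of $k+1$ leading right singular vectors of $\hX$ contains a unit vector $w$ with $Xw=0$, and $\sigma_{k+1}(\hX)\le|\hX w|=\abs{Dw}$. Consequently
\begin{equation}\label{eq:proj}
\Vert(I-\hP)X\Vert\le2\norm{D}\le8\sqrt k\,\lambda .
\end{equation}

Let $x\in B_{\Real^d}(1+\bareps)$. By the mean value theorem, $f(x)-f(\hP x)=\ip{\nabla f(z)}{(I-\hP)x}$ for some $z$ in the same ball. The vector $c=G^T(GG^T)^{-1}\nabla g(Az)$ satisfies
\[
Xc=\nabla f(z),\qquad \abs{c}^2=\nabla g(Az)^T(GG^T)^{-1}\nabla g(Az)\le\frac{kC_2^2}{(1-\rho)n\alpha}.
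\]
Together with \eqref{eq:proj}, this gives
\[
|f(x)-\hf(x)|=|\ip{(I-\hP)Xc}{x}|\le\frac{8kC_2\lambda}{\sqrt{(1-\rho)n\alpha}}\abs{x},
\]
which is \eqref{eq:pointwise}.

Finally, assume \eqref{eq:eps} with $C_0\ge4$ and $m<nd$. Substituting into \eqref{eq:pointwise}, we obtain
\[
|f(x)-\hf(x)|\le\frac{4C_2\sqrt k}{\sqrt{C_0}\,(\delta+2C_2\sqrt{2k})}\,\delta\abs{x}\le\frac{\delta\abs{x}}{\sqrt2}.
\]
Since $\alpha\le C_2^2$ and $nd\ge2$, condition \eqref{eq:eps} also gives $\bareps=\epsilon\sqrt{d/m}\le(C_0nd)^{-1/2}\le8^{-1/2}$. Hence $\abs{x}\le1+\bareps<\sqrt2$, and $\Vert f-\hf\Vert_\infty\le\delta$.
\end{proof}

\end{document}
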